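# On the Limits of Best Orthogonalized Subset Selection under Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best orthogonalized subset selection (BOSS) orders the predictors by forward stepwise regression (FS), orthogonalizes them, and keeps the $k$ largest coefficients. Tian, Hurvich and Simonoff (2019) tune it with a heuristic degrees of freedom (hdf), which they justify for an orthogonal design, a null true model and $k=\lfloor xp\rfloor$. We determine how much is lost without orthogonality. We assume Gaussian errors and $p$ unit-norm predictors whose Gram matrix has smallest eigenvalue at least $\lambda\in(0,1)$, and let $p\to\infty$ and then $x\to0$. Under the null model, the worst-case effective degrees of freedom of BOSS is $p\,x^{\lambda+o(1)}$, whereas hdf is $p\,x^{1+o(1)}$. On some such designs with $n\ge2p$, the criterion AICc-hdf fits a constant fraction of the noise that the full model fits. No other selection rule closes the gap. Over $k$-sparse signals of squared norm at most $p\sigma^2$, the best model on the BOSS path has worst-case risk $\sigma^2p\,x^{\lambda+o(1)}$, while FS achieves $O(\sigma^2p\,x\log^2(1/x))$. These results follow from a sharp power law for the tail of the FS coefficients of pure noise.

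## 1 Introduction

Consider observations
$$y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
and a fixed $n\times p$ design $X$ with $n\ge p$. We omit the intercept and choose units so that $\sigma=1$. Let $\mathcal X(p,\lambda)$ be the set of designs with $p$ columns of unit norm and $X^TX\succeq\lambda I$. The case $\lambda=1$ is the orthogonal design. We write $P_S$ for the projection onto the columns in a set $S$.

### 1.1 Best orthogonalized subset selection

Given the selected set $S$, the *score* of another column $X_i$ is
$$|X_i^T(I-P_S)y|\,/\,\|(I-P_S)X_i\|.$$
At each step FS adds the column with the highest score. Let $q_1,\dots,q_p$ be the Gram–Schmidt basis of the columns in their order of entry, and put $z_j=q_j^Ty$. Thus $|z_j|$ is the winning score at step $j$.

The BOSS fit of size $k$ (Tian et al., 2019) is $\hat\mu_k=\sum z_jq_j$, summed over the $k$ largest values of $|z_j|$. We write $T_k=\|\hat\mu_k\|^2$. The reranking lets BOSS discard directions that FS took too early. In the simulations of Tian et al., BOSS generally improves on FS and is comparable to best subset selection (BS).

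### 1.2 Degrees of freedom and information criteria for BOSS

The effective degrees of freedom (Efron, 1986) is $\mathrm{edf}(k)=\sum_i\mathrm{cov}(\hat\mu_{k,i},y_i)$. When $\mu=0$ it equals $E(T_k)$.

Tian et al. approximate edf by treating the basis $(q_j)$ as fixed and applying a formula of Tibshirani (2015). For a vector $m\in\mathbb R^p$ of standardized means, let $w\ge0$ solve $\sum_j[\bar\Phi(w-m_j)+\bar\Phi(w+m_j)]=k$, where $\bar\Phi=1-\Phi$. Then
$$\mathrm{hdf}(k)=k+w\sum_{j=1}^p[\phi(w-m_j)+\phi(w+m_j)],\qquad \mathrm{hdf}(0)=0. \tag{1}$$
Their selection rule takes $m=z/\hat\sigma$, with $\hat\sigma^2$ the unbiased estimate from the full model, and minimizes
$$\text{AICc-hdf}(k)=n\log\frac{\|y\|^2-T_k}{n}+n\,\frac{n+\mathrm{hdf}(k)}{n-\mathrm{hdf}(k)-2}. \tag{2}$$
We exclude sizes at which the last denominator is not positive.

Building on Ye (1998), Tian et al. prove under a moment condition that $\mathrm{edf}(k)/\mathrm{hdf}(k)\to1$ when $X$ is orthogonal, $\mu=0$, $m=0$ and $k=\lfloor xp\rfloor$. For general $X$ their evidence is numerical.

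Several earlier results bear on the general case. Janson et al. (2015) show that the edf of BS can be unbounded, but this requires a large mean. Under the null, the edf of both BS and FS is at most $6k\log(ep/k)$ on every design; see (10) below. Berk et al. (2013) and Bachoc et al. (2018) obtain very large adjusted $t$-statistics from pure noise. They maximize over the set of adjusting variables, whereas BOSS uses only the sets that FS visits.

The closest work is that of Das and Kempe (2011). They bound the joint gain from a group of predictors by $1/\lambda$ times the sum of the individual gains; see also Johnson et al. (2015). Our upper bound starts from their inequality. Our lower bound shows that FS, run on noise alone, can make it nearly tight at arbitrarily many scales at once.

### 1.3 Structure and contributions

Section 2 treats the degrees of freedom of BOSS and the criterion AICc-hdf. Section 3 treats the whole solution path. Section 4 states the tail law behind these results, and Section 5 lists open questions. All proofs are in the Supplementary Materials.

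For every fixed $\lambda<1$, the conclusions are as follows.

- Under the null, hdf can understate the edf of BOSS at size $xp$ by the factor $x^{-(1-\lambda)+o(1)}$, and by no more.
- Under the null, AICc-hdf can select a model whose loss is of order $p$.
- For sparse signals, every model on the BOSS path can be worse than FS by the factor $x^{-(1-\lambda)+o(1)}$. A better estimate of edf cannot repair this, and neither can cross-validation.

These are worst-case asymptotic statements. The designs are specially built and the constants are very small, so the results do not conflict with the simulations of Tian et al.

## 2 The degrees of freedom of BOSS

Throughout, $k=\lfloor xp\rfloor$. We say that a quantity equals $p\,x^{a+o(1)}$ if, for every $\eta>0$ and every sufficiently small fixed $x$, it lies between $p\,x^{a+\eta}$ and $p\,x^{a-\eta}$ for all large $p$.

### 2.1 Effective degrees of freedom under a null true model

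With $m=0$, hdf does not depend on the design, and $k\le\mathrm{hdf}(k)\le k+2k\log(2p/k)$ by Lemma 6. Hence $\mathrm{hdf}(k)=p\,x^{1+o(1)}$.

**Theorem 1.** *Assume $\mu=0$ and fix $\lambda\in(0,1)$. Then*
$$\sup_{X\in\mathcal X(p,\lambda)}\mathrm{edf}(k)=p\,x^{\lambda+o(1)}.$$

**Remark:** The lower bound $p\,x^{\lambda+\eta}$ holds on designs whose condition number is bounded in terms of $\lambda$ and $\eta$ alone. So even for bounded condition numbers, the theorem of Tian et al. has no extension that is accurate to a constant factor uniformly in $x$.

### 2.2 AICc-hdf as the selection rule

The feasible hdf depends on $z$, so one might hope that it adapts to the extra fitting. It does not adapt enough.

**Theorem 2.** *Assume $\mu=0$ and $n\ge2p$, and fix $\lambda\in(0,1)$. There are $c>0$ and designs $X_p\in\mathcal X(p,\lambda)$ of bounded condition number such that the minimizer $\hat k$ of (2) satisfies*
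$$P\big(\|\hat\mu_{\hat k}-\mu\|^2\ge cp\big)\to1\qquad\text{as }p\to\infty.$$

For comparison, least squares on all the predictors has risk $p$.

## 3 The solution path of BOSS

Tian et al. measure selection rules against the best possible BOSS, for which an oracle picks the size with the smallest loss. Its risk bounds that of every selection rule from below.

**Theorem 3.** *Fix $\lambda\in(0,1)$, and consider all $X\in\mathcal X(p,\lambda)$ and $\mu=X\beta$ with $\|\beta\|_0\le k$ and $\|\mu\|^2\le p$. Then*
$$\sup_{X,\beta}\;E\Big(\min_{0\le j\le p}\|\hat\mu_j-\mu\|^2\Big)=p\,x^{\lambda+o(1)}.$$
*On the same class, for small $x$ and large $p$, FS stopped after $2\lceil(2k/\lambda)\log(1/x)\rceil$ steps has risk at most $C_\lambda\,p\,x\log^2(1/x)$.*

Bounds of the second kind for FS are familiar (see, for example, Kozbur, 2017), and we include this one for comparison. BOSS and FS use the same basis, so the loss comes entirely from the reranking. Late noise directions have coefficients large enough to outrank true signals. The restriction on $\|\mu\|$ is needed only for the upper bounds.

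## 4 Justification of the exponent

For an orthogonal design and $\mu=0$, the fraction of steps with $|z_j|\ge u$ has a Gaussian tail. For $\lambda<1$ the worst-case tail is a power law with exponent $2/(1-\lambda)$.

**Theorem 4.** *Fix $\lambda\in(0,1)$.*

*(a) Let $0<\lambda'<\lambda$. There is $C=C(\lambda,\lambda')$ such that, for every $X\in\mathcal X(p,\lambda)$, every $y$, every step $m$, and all positive $a\ge a_0\ge z_m^2$,*
$$\sum_{j>m}z_j^2\,\mathbb 1(z_j^2>a)\le C\,T_p\,(a_0/a)^{\lambda'/(1-\lambda')}.$$

*(b) Let $\lambda<\lambda'<1$ and $\mu=0$. There are $c,C>0$, depending only on $\lambda$ and $\lambda'$, with the following property. For every $u\ge1$ there are designs $X_p\in\mathcal X(p,\lambda)$ with $X_p^TX_p\preceq CI$ such that*
$$P\Big(\#\{j:|z_j|\ge u\}\ge c\,p\,u^{-2/(1-\lambda')}\Big)\to1\qquad\text{as }p\to\infty.$$

The design in (b) has two parts, which we describe informally.

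The first part is a *tree* of blocks of predictors. Suppose that the response has a large component along one fixed direction. FS then traverses the tree depth first, and the scores grow by a factor of about $\rho$ per generation. The correlations between siblings are chosen so that, whenever FS enters a subtree, its residual correlations are close to an eigenvector with eigenvalue near $\lambda$. This is the equality case of the Das–Kempe inequality.

The second part produces that component from noise. A *switch* is a group of predictors whose first FS score is nearly deterministic and whose second score is distinctly lower. A small push decides both when its first predictor enters and with which sign. We arrange switches in layers of growing size, each pushing the next, so that a single fluctuation spreads to all of them. The idea resembles the restoration of signals from unreliable components in von Neumann (1956).

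## 5 Conclusion and future work

We have found the exponent of the worst-case null degrees of freedom of BOSS, and of its best possible risk for sparse signals of squared norm at most $p$, when the subset size is a small fixed fraction of $p$. In both cases it is the lower bound $\lambda$ on the spectrum of the Gram matrix.

Two questions remain. Our designs can have smallest eigenvalue near one, but their largest eigenvalue is only bounded. We do not know whether hdf can fail in this way when the whole spectrum is near one. Also, Tian et al. suggest ordering the predictors by least angle regression, and our arguments do not cover that ordering.

# Supplementary Materials

## A Technical details

### A.1 Proof of Theorem 4(a)

**Lemma 1** (Das and Kempe, 2011). *Let $S$ be the set selected before step $i$. For any set $S'$ of columns, $\|(P_{S\cup S'}-P_S)y\|^2\le|S'|z_i^2/\lambda$.*

*Proof.* Residualize the columns of $S'\setminus S$ on $S$. Their Gram matrix is a Schur complement, so it is at least $\lambda I$. Each has norm at most one, so its inner product with $y$ is at most $|z_i|$ in absolute value. ∎

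We now use a level-set argument in the style of Gehring (1973). Choose an integer $\ell$ with $\ell\lambda/(\ell+1)\ge\lambda'$. For $a\ge a_0$, an *$a$-run* is a maximal interval $I$ of steps after $m$ on which $z_j^2>a$. The step just before $I$ has $z_j^2\le a$, so Lemma 1 gives
$$\sum_{j\in I}z_j^2\le(|I|+1)a/\lambda. \tag{3}$$
Call the run *long* if $|I|\ge\ell$.

For $j>m$, consider the windows of $\ell$ consecutive steps after $m$ that contain $j$. Let $v_j$ be the largest value of $\min z_i^2$ over such a window, or zero if there is none. Then $v_j\le z_j^2$, and $v_j>a$ exactly when $j$ lies in a long $a$-run.

Put $N(a)=\#\{j:v_j>a\}$ and $F(a)=\sum_j(v_j-a)_+$. Summing (3) over long runs gives $\sum_{v_j>a}z_j^2\le aN(a)/\lambda'$. Therefore, for almost every $a\ge a_0$,
$$F(a)\le(1/\lambda'-1)\,aN(a)=-(1/\lambda'-1)\,aF'(a).$$
Integrating gives $F(a)\le T_p(a_0/a)^{\lambda'/(1-\lambda')}$.

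By (3), a step with $z_j^2>2\ell a/\lambda$ lies in a long $2a$-run. Hence
$$\sum_{j>m}z_j^2\,\mathbb 1(z_j^2>2\ell a/\lambda)\le2aN(2a)/\lambda'\le2F(a)/\lambda'.$$
This proves the claim for thresholds of at least $2\ell a_0/\lambda$. For smaller thresholds it holds after enlarging $C$, since the sum is at most $T_p$. ∎

### A.2 Proof of Theorem 4(b)

Fix $\lambda<\lambda_1<\theta<\lambda'$. The construction has a large parameter $t$, a tree depth $D$ and a number of layers $J$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$. They are uniform in $D$, in $J$, in the node of the tree and in the step of FS. This uniformity lets us fix $t$ before choosing $D$.

#### A.2.1 One generation of the tree

Take $1<\rho<\min(2,1/\theta)$, put $\alpha=(\rho^2-1)/(1-\theta)\rho^{0}\cdot\frac{1-\theta}{1-\theta\rho}$, that is,
$$\alpha=\frac{\rho^2-1}{1-\theta\rho},$$
and let $M\ge1$. There are $2M+1$ parts, with masses $\pi_j$ and parameters $\theta_j$:

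| Part | Index $j$ | $\pi_j$ | $\theta_j$ |
|---|---|---|---|
| ramp | odd, $j<2M+1$ | $\alpha$ | $1/\rho$ |
| core | even | $1$ | $\theta$ |
| closing part | $2M+1$ | $2$ | $\theta$ |

Let $\Pi_i=\sum_{j>i}\pi_j$, and set $c_{ij}=0$ for $j<i$. For odd $i$, set $c_{ij}=1$ for $j\ge i$. For even $i$, set $c_{ii}=\rho$ and $c_{ij}=1+\rho(\rho-1)/\Pi_i$ for $j>i$. The latter entries are at most
$$\rho_*:=1+\rho(\rho-1)/2<\rho.$$
Define
$$\zeta_i=c_{ii}\sqrt{\pi_i/\theta_i},\qquad R_{ij}=(c_{ij}-c_{i+1,j})\sqrt{\pi_j}/\zeta_i,\qquad\Gamma=R^TR,\qquad\Theta=\mathrm{diag}(\theta_j).$$
The matrix $R$ is upper triangular with $R_{ii}=\sqrt{\theta_i}$, and
$$\sum_{l\ge i}R_{lj}\zeta_l=c_{ij}\sqrt{\pi_j}. \tag{4}$$

**Lemma 2.** *The vector $\sqrt\pi=(\sqrt{\pi_j})_j$ satisfies $\Gamma\sqrt\pi=\theta\sqrt\pi$. If $\rho$ is close enough to one, the spectrum of $\Gamma$ lies in $[\lambda_1,2]$ for every $M$.*

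*Proof.* The sum $\sum_jc_{ij}\pi_j$ equals $\pi_i+\Pi_i$ for odd $i$ and $\rho^2+\Pi_i$ for even $i$. Its decrease from $i$ to $i+1$ is $\alpha+1-\rho^2=\theta\alpha\rho$ for a ramp, $\rho^2$ for a core, and $2$ for the closing part. In each case this is $\theta\zeta_i^2$, so $R\sqrt\pi=\theta\zeta$. By (4), $R^T\zeta=\sqrt\pi$. This gives the first claim.

Assume $\alpha\le1$, and note that $\rho-1\le\alpha$. The entries $R_{i,i+1}$ in ramp rows are $O(\sqrt\alpha)$. For even $i$, the remaining off-diagonal parts of rows $i-1$ and $i$ are $O(\sqrt\alpha)$ multiples of
$$\big(\mathbb 1(j>i)\sqrt{\pi_j}/\Pi_i\big)_j.$$
The matrix with these rows has norm at most $2\sqrt2$. To see this, group each ramp with the next core, and let the closing part be its own group. Every group has mass between $1$ and $2$. Apply Cauchy–Schwarz within groups and then Hardy's inequality $\sum_n(n^{-1}\sum_{i\le n}a_i)^2\le4\sum_ia_i^2$, counting groups from the end.

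Thus $\|R-\Theta^{1/2}\|$ is at most an absolute constant times $\sqrt\alpha$. Since $\theta\le\theta_j\le1$ and $\alpha\to0$ as $\rho\to1$, the second claim follows. ∎

As $\rho\to1$, we have $\log(1+\alpha)/\log\rho^2\to1/(1-\theta)<1/(1-\lambda')$. Also $\Pi_0/M=1+\alpha+2/M$. We can therefore fix $\rho$ near one, then $M$ large, and then $\gamma\in(0.9,1)$ near one, so that Lemma 2 applies and
$$(\gamma\rho)^{-2/(1-\lambda')}\le M/\Pi_0<\gamma^2,\qquad\gamma^2\rho>\rho_*.$$
Fix $1>\gamma_1>\dots>\gamma_{2M+1}>\gamma$, and put $\psi=\sum_{j\text{ even}}1/(\Pi_0\gamma_j^2)$. Then
$$(\gamma\rho)^{-2/(1-\lambda')}\le\psi<1. \tag{5}$$

#### A.2.2 The tree

The root is a core of depth zero and nominal size $N$. A core $v$ of depth less than $D$ has $2M+1$ children of the types above, and child $j$ has nominal size $N_v\pi_j/(\Pi_0\gamma_j^2)$. Every other node is a *block* of $\lceil N_v\rceil$ columns. Blocks are ordered depth first.

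We take $N$ so large that all nominal sizes are at least $t$. Since $\psi<1$, a node $v$ contains $O(N_v)$ columns. The cores of depth $D$ contain at least $\psi^DN$ columns in total.

Each node has a matrix $G_v$ and a unit vector $e_v$. For a block, $e_v$ is the normalized all-ones vector and $G_v=I-(1-\theta_v)e_ve_v^T$. For any other node, let $E$ have the vectors $e_j$ of its children as columns, and set
$$G_v=\bigoplus_jG_j+E(\Gamma-\Theta)E^T,\qquad e_v=E\sqrt{\pi/\Pi_0}.$$
This matrix acts as $\Gamma$ on the range of $E$ and as $\bigoplus G_j$ on the orthogonal complement. By induction, $G_ve_v=\theta_ve_v$ and the spectrum of $G_v$ lies in $[\lambda_1,2]$. Write $G$ and $e$ for the root.

Let $\tilde y$ be a vector with mean square at most $4$ on each block. Call a column *good* if its entry of $\tilde y$ is at most $\sqrt t$ in absolute value. At most a fraction $4/t$ of each block is not good.

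Given a scalar $h$ and a set $S$ of columns, let $\beta$ be the vector supported on $S$ for which the *residual correlations*
$$r=\tilde y+h\sqrt N\,e-G\beta$$
vanish on $S$.

**Lemma 3.** *There is a constant $c_1>0$ such that the following hold for large $t$.*

*(a) If $S$ contains no good column, every good column has residual correlation at most $(1+o(1))|h|+o(t)$ in absolute value.*

*(b) Let $h\ge t/2$, and let $\mathcal B$ be a block of depth $d$. Suppose that $S$ contains all good columns of earlier blocks and no good column of later blocks. Then there is $L\ge\gamma(\gamma\rho)^{d-1}h$ such that every unselected good column of $\mathcal B$ has residual correlation $(1+o(1))L$. Every good column of a later block has residual correlation at most $(1-c_1)L$ in absolute value.*

*Proof.* **Step 1: the response of a node.** On node $v$ we can write $r_v=\tilde y_v+a_ve_v-G_v\beta_v$ for a scalar input $a_v$, equal to $h\sqrt N$ at the root. Put $h_v=a_v/\sqrt{N_v}$ and $b_v=e_v^T\beta_v$. The inputs $a=(a_j)$ and outputs $b=(b_j)$ of the children of $v$ satisfy
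$$a=a_v\sqrt{\pi/\Pi_0}-(\Gamma-\Theta)b,\qquad b_j=(s_j/\theta_j)a_j+O(\sqrt{N_j}), \tag{6}$$
where $s_j=\theta_j\,e_{j,S}^T(G_{j,SS})^{-1}e_{j,S}$. The first equation is the definition of $G_v$, and the second comes from solving the normal equations in child $j$.

The number $(1-s_j)/\theta_j$ is the minimum of $(\beta-e_j/\theta_j)^TG_j(\beta-e_j/\theta_j)$ over $\beta$ supported on $S$. Hence $s_j\in[0,1]$.

Call a node *empty* if none of its good columns is selected, and *full* if all are. As $e_j$ is constant on blocks, its squared norm on the columns that are not good is at most $4/t$. So $s_j=o(1)$ for an empty node. Taking $\beta=e_{j,S}/\theta_j$ shows that $s_j=1-o(1)$ for a full node.

In a block $v$, an unselected good column has residual correlation
$$\frac{a_v+(1-\theta_v)b_v}{\sqrt{\lceil N_v\rceil}}+O(\sqrt t)=(1+o(1))\,h_v\big[1+s_v(1/\theta_v-1)\big]+O(\sqrt t). \tag{7}$$

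**Step 2: one generation.** The linear system (6) is invertible for every $s\in[0,1]^{2M+1}$. Indeed, a solution of the homogeneous system has $b_ja_j\ge\theta_jb_j^2$ and $b^Ta+b^T(\Gamma-\Theta)b=0$. Thus $b^T\Gamma b\le0$, and $b=a=0$. By compactness, the inverse is bounded and uniformly continuous in $s$.

Suppose that the children before $j$ are full and those after $j$ are empty. We claim that, up to errors $o(|h_v|)+O(1)$,
$$h_j=\gamma_jc_{jj}h_v,\qquad h_i=\gamma_i\big[(1-s_j)c_{ji}+s_jc_{j+1,i}\big]h_v\quad(i>j). \tag{8}$$
It suffices to check this without the noise term, for $s=(1,\dots,1,s_j,0,\dots,0)$ and $a_v=\sqrt{\Pi_0}$.

Define $b$ by $Rb=(\zeta_1,\dots,\zeta_{j-1},s_j\zeta_j,0,\dots,0)^T$. Then $b_i=0$ for $i>j$, and $b_j=s_jc_{jj}\sqrt{\pi_j}/\theta_j$. By (4), the first equation of (6) gives
$$a_i=\big[(1-s_j)c_{ji}+s_jc_{j+1,i}\big]\sqrt{\pi_i}+\theta_ib_i.$$
In particular $a_i=\theta_ib_i$ for $i<j$, and $a_j=c_{jj}\sqrt{\pi_j}$. So the second equation of (6) also holds. Dividing by $\sqrt{N_i}$ gives (8).

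**Step 3: empty nodes.** If $v$ is empty, (8) with $j=1$ gives $|h_i|\le(\gamma_1+o(1))|h_v|+O(1)$ for every child. Since $\gamma_1<1$, every descendant $w$ has $|h_w|\le|h_v|+O(1)$, whatever its depth. By (7), the good columns in $v$ have residual correlations at most $(1+o(1))|h_v|+o(t)$ in absolute value. At the root this is (a).

**Step 4: the path to $\mathcal B$.** Let $v_0,\dots,v_d=\mathcal B$ be the path from the root. By (8) and induction along the path, $h_{v_{l+1}}\ge\gamma\rho\,h_{v_l}$ when $v_{l+1}$ is a core, and $h_{v_{l+1}}\ge\gamma h_{v_l}$ in any case. The errors are absorbed because $\gamma_j>\gamma$ and $h_{v_l}\ge t/2$.

Put $L=h_{\mathcal B}[1+s_{\mathcal B}(1/\theta_{\mathcal B}-1)]$. The lower bound on $L$ follows, and (7) gives the claim about $\mathcal B$.

Every later block lies in a later sibling $w$ of some $v_{l+1}$, and $w$ is empty. A closing part has no later sibling, so there are two cases.

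- If $v_{l+1}$ is a core, then $L\ge\gamma^2\rho\,h_{v_l}$, while (8) gives $|h_w|\le(\rho_*+o(1))h_{v_l}$.
- If $v_{l+1}=\mathcal B$ is ramp $j$, then $L=(\gamma_j+o(1))[1+s_j(\rho-1)]h_{v_l}$, while (8) gives $|h_w|\le(\gamma_{j+1}+o(1))[1+s_j(\rho-1)]h_{v_l}$.

In both cases $|h_w|/L$ is at most a constant smaller than one. Step 3 applied to $w$ completes the proof. ∎

#### A.2.3 Predictors with a single large score

**Lemma 4.** *For every $\nu\in(0,1/2)$ there are $c_0\in(0,1)$, an integer $m_0\ge2$, and a sequence of systems of unit vectors $U_1,\dots,U_B$ with Gram matrix at least $(1-\nu)I$, having the following properties. For standard Gaussian $g$, put $t_0=E\max_iU_i^Tg$ and*
$$\mathcal E_m=\big\{\|P_Sg\|^2\ge m(1-c_0)t_0^2\text{ for some set $S$ of $m$ vectors}\big\}.$$
*Along the sequence, $t_0\to\infty$, $B\le e^{t_0^2}$, $P(\mathcal E_2)\to0$ and $P(\mathcal E_{m_0})\le B^{-2}$.*

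*Proof.* Fix $\xi>0$, small in terms of $\nu$, and let $r\to\infty$. Put
$$d=\lceil\nu r^2/\xi\rceil,\qquad B=\big\lceil e^{(1+0.6\nu\xi)r^2/2}\big\rceil,\qquad m_0=\lceil\xi^{-2/3}\rceil.$$
Let $v_1,\dots,v_B$ be independent and uniform on the unit sphere of $\mathbb R^d$. Let $U_i\in\mathbb R^B\oplus\mathbb R^d$ consist of $\sqrt{1-\nu}$ times the $i$th coordinate vector, followed by $\sqrt\nu\,v_i$. The bound on the Gram matrix is immediate. Write $g=(g',w)$.

We use the restricted isometry theorem (Foucart and Rauhut, 2013, Theorem 9.2). There is an absolute $C$ such that, if $d\ge Cm_0\log(eB/m_0)$, a $d\times B$ matrix of independent $\mathcal N(0,1/d)$ entries preserves the squared norms of all $m_0$-sparse vectors to within one percent, with probability at least $1-2e^{-d/C}$. The condition holds for small $\xi$. After normalizing columns, we have with probability tending to one
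$$\Big\|\sum_i\beta_iv_i\Big\|^2\ge0.98\|\beta\|^2\quad\text{for all $m_0$-sparse }\beta. \tag{9}$$

Given $w$, the events $\{g_i'\ge\sqrt{1-\nu}\,r,\ v_i^Tw\ge\sqrt\xi\,\|w\|\}$ are independent. Each has probability
$$e^{-(1-\nu)r^2/2+o(r^2)}(1-\xi)^{d/2}\ge e^{-(1+0.55\nu\xi)r^2/2+o(r^2)}.$$
So with probability tending to one some such event occurs, and $\|w\|^2=(1+o(1))d$. In that case $\max_iU_i^Tg\ge(1-o(1))r$.

Fix $(v_i)$ so that (9) holds and this lower bound has conditional probability at least $1/2$. The maximum is a 1-Lipschitz function of $g$, so its variance is at most one. Hence $t_0\ge(1-o(1))r$, and $B\le e^{t_0^2}$.

Now let $|S|=m\in[2,m_0]$. Let $Q$ be an orthonormal basis of the span of $S$, and let $P_0$ be the projection onto $\mathbb R^d$. By (9), $Q^TP_0Q\succeq0.98\nu I$. Put $a=m\xi\le0.01$ and $b=0.98\nu a/(1+a)\ge0.97\nu a$. Then $Q^T(I+aP_0)^{-1}Q\preceq(1-b)I$, so
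$$Ee^{[(1+b)\|P_Sg\|^2-a\|w\|^2]/2}=(1+a)^{-d/2}\det\!\big(I-(1+b)Q^T(I+aP_0)^{-1}Q\big)^{-1/2}\le(1+a)^{-d/2}b^{-m}.$$

Consider the event that $\|w\|^2\le d+m\nu r^2/20$ and that some $m$-set has $\|P_Sg\|^2\ge m(1-\nu\xi/100)r^2$. Apply Markov's inequality, a union bound, and $a-\log(1+a)\le a^2/2$. The logarithm of its probability is at most
$$\frac{\nu\xi r^2}{2}\big(0.61m-0.96m^2+0.05m^2+0.5m^2\big)+O(1)\le-\frac{m^2\nu\xi r^2}{20}+O(1).$$
The standard bound $P(\chi_d^2>d+\Delta)\le e^{-\Delta^2/(8d)}$ for $0\le\Delta\le d$ handles the condition on $w$.

With $c_0=\nu\xi/200$, we obtain $P(\mathcal E_m)\le\exp(-m^2\nu\xi r^2/4000)$ for large $r$. This tends to zero for $m=2$. For $m=m_0$ it is at most $B^{-2}$ if $\xi$ is small, because $m_0^2\xi\ge\xi^{-1/3}$. ∎

#### A.2.4 The full design

Fix positive $\kappa\le1/10$ and $\nu<1/2$, and then $0<\delta\le c_0/20$, so that
$$(\lambda_1-2\kappa)(1-\nu)(1-\delta^2)>\lambda.$$
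A *switch* consists of the columns $\tilde U_i=\sqrt{1-\delta^2}\,U_i+\delta f$, where $f$ is a new coordinate vector. Our large parameter is $t=\sqrt{1-\delta^2}\,t_0$.

For $j=0,\dots,J$, layer $j$ consists of $n_j=4^jn_0$ switches, with $n_0\ge t$. All switches use disjoint coordinates. Let $F_j$ be the sum of the vectors $f$ in layer $j$, divided by $\sqrt{n_j}$.

Add a tree of depth $D$ with $N=n_J(\kappa\delta/2)^2$, using one new coordinate for each of its columns, and put $F_{J+1}=e$. Let $X_0$ consist of the switch columns and these coordinate vectors. Define
$$A=(I\oplus G)-\kappa\sum_{j=0}^J(F_jF_{j+1}^T+F_{j+1}F_j^T),\qquad X=A^{1/2}X_0.$$
The spectrum of $A$ lies in $[\lambda_1-2\kappa,3]$. The range of $A-I$ lies in the span $\mathcal V$ of $F_0,\dots,F_J$ and the block indicators.

**Denominators of the scores.** Let $r_0$ be the residual of a column of $X_0$ on a selected set not containing it. Then $1/4\le\|r_0\|^2\le1$. The vector $r_0$ is supported in one switch or on one tree coordinate, so its projection on $\mathcal V$ is $O(t^{-1/2})$. The corresponding squared residual norm in $X$ is
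$$\min_w\big[\|r_0\|^2+r_0^T(A-I)r_0-2w^T(A-I)r_0+w^TAw\big]=(1+o(1))\|r_0\|^2,$$
where $w$ ranges over the span of the selected columns of $X_0$. We may thus compute the denominators in $X_0$, at the cost of a factor $1+o(1)$.

In particular, the columns of $X$ have norm $1+o(1)$. Normalizing them does not affect FS, and gives a Gram matrix with spectrum in $[\lambda,4B]$.

**The starting push.** We first analyze $y=\mu_0+\epsilon$, where $A^{1/2}\mu_0=(\kappa\delta t/2)\sqrt{n_0}\,F_0$. Note that $\|\mu_0\|^2\le n_0t^2/\lambda$, independently of $D$ and $J$. We remove $\mu_0$ at the end.

The vector $\Delta=(A^{1/2}-I)\epsilon$ lies in $\mathcal V$, and its component along any unit vector has variance at most one. Let $\tilde y$ be the restriction of $\epsilon+\Delta$ to the tree.

**A typical event.** Call a switch *good* if three conditions hold for its own noise:

- $|f^T\epsilon|\le\sqrt t$;
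- both $\max_i\tilde U_i^T\epsilon$ and $\max_i(-\tilde U_i^T\epsilon)$ are within $\sqrt t$ of $t$;
- $\mathcal E_2$ fails.

A switch is good with probability $1-o(1)$.

If $|f^T\epsilon|\le3t_0$ and $\mathcal E_{m_0}$ fails, put $W=\sqrt{m_0}\,t_0+|f^T\epsilon|$. Otherwise let $W$ be the norm of the projection of $\epsilon$ on all $B$ columns of the switch. The second case has probability at most $3B^{-2}$. Cauchy–Schwarz gives $EW^2=O(t^2)$, and then $E[W\mathbb 1(\text{not good})]=o(t)$.

Choose $n_0$ large in terms of $t$, and $J$ large in terms of $t$ and $D$. By Chebyshev's inequality and $\sum_j1/n_j\le2/n_0$, there is an event $\Omega$ of probability at least $1/2$ on which:

- in every layer, a fraction $o(1)$ of the switches is not good, the average of $W\mathbb 1(\text{not good})$ is $o(t)$, and $|F_j^T\Delta|\le\sqrt{n_j}$;
- $\tilde y$ has mean square at most $4$ on every block.

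**The normal equations.** Let $\beta$ be the least squares coefficients for the selected set. Then
$$X^T(y-X\beta)=X_0^T(A^{1/2}y-AX_0\beta).$$
Call $f^TX_0\beta$ the *output* of a switch, and let $\bar b_j$ be the average output in layer $j$. On the tree, the residual correlations are those of Lemma 3 with $h=2\bar b_J/\delta$.

Within a switch of layer $j$, the coefficients and residual correlations are those of the regression of $\epsilon+H_jf$ on its own selected columns, where
$$H_j=\kappa(\bar b_{j-1}/2+2\bar b_{j+1})+O(1).$$
Here $\bar b_{-1}=\delta t$ represents the starting push. At the other end, the second equation of (6), applied to the root, gives $\bar b_{J+1}=\kappa s_{\rm root}\bar b_J/(2\theta)$. This is $\bar b_J$ times a number in $[0,1]$.

Put $\tau=(1+\kappa\delta^2/4)t$. Run FS until no remaining column has score at least $\tau$, and call that moment the *pause*. Let $\omega_j$ be the fraction of switches in layer $j$ that are good and contain a selected column. It is nondecreasing in time.

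**Lemma 5.** *On $\Omega$, at every state up to and including the pause, and for $0\le j\le J$,*
$$-o(t)\le H_j\le3\kappa\delta t,\qquad0.9\,\omega_j\delta t-o(t)\le\bar b_j\le1.1\,\omega_j\delta t+o(t).$$
*At the pause, $\omega_j=1-o(1)$ for every $j$.*

*Proof.* We use induction on the number of steps, and assume the bounds at all earlier states.

Consider a column selected from a switch, and let $q$ be its Gram–Schmidt direction within that switch. When it entered, $|q^T(\epsilon+H_jf)|\ge\tau-o(t)\ge t$. Hence $|q^T\epsilon|\ge(1-\delta)t$.

A unit vector in the span of $m$ switch columns has component at most $2\delta\sqrt m$ along $f$. Suppose that $m$ columns have entered and $|f^T\epsilon|\le3t_0$. Then the projection of $\epsilon$ on the corresponding vectors $U_i$ has norm at least
$$\sqrt m\,[(1-\delta)t-6\delta t_0]\ge\sqrt m\,(1-8\delta)t_0.$$
As $\delta\le c_0/20$, the event $\mathcal E_m$ occurs. It follows that a good switch contains at most one selected column. It also follows that, in every switch, the projection of $\epsilon$ on the selected columns has norm at most $W$.

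A column selected from a good switch had $|\tilde U_i^T\epsilon+\delta H_j|\ge\tau-o(t)$ when it entered. The sign was positive, because $\tilde U_i^T\epsilon\ge-t-o(t)$ and $H_j\ge-o(t)$. Therefore
$$(1-3\kappa\delta^2)t\le\tilde U_i^T\epsilon\le t+o(t).$$

At the current state, such a switch has output $\delta(\tilde U_i^T\epsilon+\delta H_j)$. Other good switches have output zero. The remaining switches have output at most $W+|H_j|$ in absolute value. With $H=\max_j|H_j|$, this gives
$$H\le2.5\kappa\big[\delta t+(\delta^2+o(1))H\big]+o(t),$$
so $H\le3\kappa\delta t$. The bounds on $\bar b_j$ follow, and they imply $H_j\ge-o(t)$. These error terms come only from $\Omega$, so they do not accumulate over the steps.

At the pause, suppose that $\bar b_{j-1}\ge0.8\delta t$, as is true for $j=0$. Then $H_j\ge0.4\kappa\delta t-o(t)$. A good switch of layer $j$ with no selected column would offer a score of at least $(1+0.4\kappa\delta^2)t-o(t)>\tau$, which is impossible. Hence $\omega_j=1-o(1)$ and $\bar b_j\ge0.8\delta t$. Induction on $j$ finishes the proof. ∎

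#### A.2.5 Completion of the proof

Work on $\Omega$. By Lemma 5, up to the pause,
$$1.8\,\omega_Jt-o(t)\le h\le2.2\,\omega_Jt+o(t).$$
When the first good tree column enters, Lemma 3(a) gives $|h|\ge0.9t$, and so $\omega_J\ge0.4$. Since $\omega_J$ cannot decrease, $h\ge t/2$ at that state and at all later states up to the pause.

Apply Lemma 3(b) to the first block that has an unselected good column. By induction, the good tree columns enter in the order of their blocks. For large $t$, those of depth $D$ enter with score at least $(\gamma\rho)^D$.

At the pause $h\ge1.7t$. If a good tree column remained, Lemma 3(b) would give a score of at least $(1-o(1))\gamma h>\tau$. So all of them have entered. On $\Omega$ we therefore have
$$\#\{j:|z_j|\ge(\gamma\rho)^D\}\ge\psi^DN/2.$$

Now fix $t$ and $n_0$, which depend only on $\lambda$ and $\lambda'$. The last display is an event concerning $y$, with probability at least $1/2$ under mean $\mu_0$. The likelihood ratio has second moment $e^{\|\mu_0\|^2}$ under mean zero. By Cauchy–Schwarz, the event has probability at least $e^{-\|\mu_0\|^2}/4$ under mean zero.

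The number $p_0$ of columns is at most a constant times $N$. Given $u\ge1$, let $D\ge1$ be the least integer with $(\gamma\rho)^D\ge u$, so that $(\gamma\rho)^D\le2u$. By (5), under $\mu=0$,
$$E\,\#\{j:|z_j|\ge u\}\ge2c\,p_0\,u^{-2/(1-\lambda')}$$
for a constant $c=c(\lambda,\lambda')>0$.

Finally, take $\lfloor p/p_0\rfloor$ mutually orthogonal copies of this design, and complete them with orthonormal columns. Within each copy, FS follows the path it would follow on that copy alone. The counts in the copies are independent and identically distributed, so the law of large numbers gives the claim. The null distribution of $z$ depends only on the Gram matrix, so the design can be realized for any $n\ge p$. ∎

### A.3 Proofs of Theorems 1, 2 and 3

Put $V_j=\max_{|S|\le j}\|P_S\epsilon\|^2$. Since $Ee^{\chi_j^2/4}=2^{j/2}$, Jensen's inequality gives
$$EV_j\le4\log\Big[\tbinom pj2^{j/2}\Big]\le6j\log(ep/j). \tag{10}$$

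For the lower bounds, fix $\lambda'\in(\lambda,1)$ and apply Theorem 4(b) with
$$u^2=(c/2x)^{1-\lambda'}. \tag{11}$$
For small $x$, with probability tending to one, at least $2xp$ steps have $|z_j|\ge u$.

*Proof of Theorem 1.* On the event just described, $T_k\ge ku^2$. Letting $\lambda'\downarrow\lambda$ gives the lower bound.

For the upper bound take $\lambda'<\lambda$. Some step $m\le k$ has $z_m^2\le a_0:=V_k/k$. Theorem 4(a) with $a=a_0x^{\lambda'-1}$ gives
$$T_k\le V_k+ka+CT_px^{\lambda'}\le2V_kx^{\lambda'-1}+CT_px^{\lambda'}.$$
By (10) and $ET_p=p$, we have $\mathrm{edf}(k)\le C'p\,x^{\lambda'}\log(e/x)$. Let $\lambda'\uparrow\lambda$. ∎

**Lemma 6.** *Let $T$ be the sum of the $k$ largest values of $m_j^2$, and put $\ell=2k\log(2p/k)$. Then (1) satisfies $k\le\mathrm{hdf}(k)\le k+\ell+\sqrt{\ell T}$.*

*Proof.* Index the $2p$ numbers $\pm m_j$ as $m_i'$. Put $p_i=\bar\Phi(w-m_i')$ and $\phi_i=\phi(w-m_i')$, so that $\sum_i p_i=k$.

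For standard normal $g$, we have $\phi_i/p_i=E(g\mid g>w-m_i')$. Jensen's inequality applied to the moment generating function bounds this by $\sqrt{2\log(1/p_i)}$. Cauchy–Schwarz and concavity of the logarithm then give $\sum_i\phi_i\le\sqrt{k\ell}$.

Also $wp_i\le m_i'p_i+\phi_i$. The two probabilities attached to any one $j$ sum to at most one, so $\sum_im_i'p_i\le\sqrt{kT}$. Hence $wk\le\sqrt{kT}+\sqrt{k\ell}$. Substituting both bounds in (1) proves the upper bound, and the lower bound is immediate. ∎

*Proof of Theorem 2.* Use the designs given by (11). The ratio $ku^2/\ell$ can be made as large as we wish by fixing $x$ small. With probability tending to one, $T_k\ge ku^2$, $\hat\sigma\ge1/2$ and $0.9n\le\|y\|^2\le1.1n$. Lemma 6 with $m=z/\hat\sigma$ then gives
$$\mathrm{hdf}(k)\le T_k/20\le n/10.$$
For large $n$, the penalty in (2) at size $k$ exceeds that at size zero by at most $3\,\mathrm{hdf}(k)$. The first term falls by at least $nT_k/\|y\|^2\ge0.9T_k$. So the criterion at $k$, and hence at $\hat k$, is at least $T_k/2$ below its value at zero.

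The penalty is smallest at size zero, so $n\log(1-T_{\hat k}/\|y\|^2)\le-T_k/2$. Therefore the loss satisfies
$$T_{\hat k}\ge\|y\|^2\big(1-e^{-T_k/(2n)}\big)\ge T_k/5\ge ku^2/5,$$
which is of order $p$. ∎

*Proof of Theorem 3.* For the lower bound, take the design given by (11) with $p-k$ columns, all with coefficient zero. Add $k$ orthonormal columns, orthogonal to it, each with coefficient $u/2$. For small $x$ we have $u\ge2$ and $\|\mu\|^2=ku^2/4\le p$.

With probability tending to one, at least $k$ noise directions have $|z_j|\ge u$, and at least $k/2$ signal columns have $|z_j|<u$. A BOSS model that keeps all of these noise directions has loss at least $ku^2$. Any other BOSS model omits all of these signal columns, and has loss at least $ku^2/8$. Letting $\lambda'\downarrow\lambda$ gives the lower bound.

For the upper bounds, put $L=\lceil(2k/\lambda)\log(1/x)\rceil$, $K=2L$ and $V=V_{K+k}$. Take $x$ so small that $K+k\le p$ and $\log(1/x)\ge1$. By (10), $EV\le C_\lambda p\,x\log^2(1/x)$. Also $ET_p\le2p$.

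Let $S_i$ be the set selected in the first $i$ steps. For $i\le K$, Lemma 1 applied to the support of $\beta$ gives
$$\|(I-P_{S_{i-1}})\mu\|\le\sqrt{k/\lambda}\,|z_i|+\sqrt V. \tag{12}$$
Hence $\Sigma_i:=\sum_{j=i}^Kz_j^2\le2kz_i^2/\lambda+8V$, and so
$$\Sigma_{i+1}-8V\le\big(1-\lambda/(2k)\big)(\Sigma_i-8V).$$
It follows that $\Sigma_{L+1}\le8V+xT_p$. Some step $m\in(L,K]$ therefore has $z_m^2\le a_0:=(8V+xT_p)/L$. By (12) at $i=m$,
$$\|P_{S_K}y-\mu\|^2\le2ka_0/\lambda+3V\le11V+xT_p.$$
Taking expectations proves the claim for FS.

Finally, let $\lambda'<\lambda$ and $a=a_0x^{\lambda'-1}$. The fit $\hat\mu$ that keeps the directions with $z_j^2>a$ lies on the BOSS path. By Theorem 4(a),
$$\|\hat\mu-P_{S_K}y\|^2\le Ka+\sum_{j>K}z_j^2\,\mathbb 1(z_j^2>a)\le2(8V+xT_p)x^{\lambda'-1}+CT_px^{\lambda'}.$$
Its risk is thus at most $C'p\,x^{\lambda'}\log^2(1/x)$. Letting $\lambda'\uparrow\lambda$ completes the proof. ∎
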